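# Randomization improves the rate of second-order derivative-free optimization in fixed dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust-region methods, whether based on deterministic or on probabilistic models, take $\mathcal O(\epsilon^{-3})$ function evaluations to find a point where the gradient norm is at most $\epsilon$ and no Hessian eigenvalue is below $-\epsilon$. We examine whether this rate is optimal when the dimension $n$ is fixed and $\epsilon\to0$. The objective is evaluated exactly, is bounded below, and has Lipschitz continuous gradient and Hessian.

For deterministic methods the rate is optimal in every dimension $n\ge9$, even if gradients and Hessians are supplied. For randomized methods it is optimal in no dimension: a derivative-free trust-region scheme applied to randomly tilted objectives takes $\mathcal O(\epsilon^{-3+\frac12(4/5)^n})$ evaluations, in expectation and with overwhelming probability. A further lower bound shows that the best randomized exponent is $3-e^{-\Theta(n)}$ as $n$ grows. The constants in these bounds depend on $n$.

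## 1 Introduction

Model-based methods for derivative-free optimization minimize a function $f:\mathbb R^n\to\mathbb R$ using quadratic models built from its values [12]. Their progress towards second-order criticality is usually measured by
$$\sigma(x)=\max\{\|\nabla f(x)\|,\,-\lambda_{\min}(\nabla^2f(x))\}.$$
With deterministic models, $\mathcal O(\epsilon^{-3})$ evaluations suffice to reach $\sigma\le\epsilon$ [15]. Gratton, Royer, Vicente, and Zhang [14] obtained the same order in $\epsilon$ for models that are accurate only with a certain probability, a notion introduced in [5]. They also showed that such models can lower the dependence of the bound on $n$. The random subspace method of [10] likewise lowers the power of $n$ and keeps the order $\epsilon^{-3}$.

The order $\epsilon^{-3}$ is known to be sharp in two senses. It is attained by particular algorithms [9], and it is an oracle lower bound when the dimension grows as a power of $1/\epsilon$ [3]. Neither result says what is achievable in the usual derivative-free situation, where $n$ is given and the bounds carry powers of $n$ anyway. In this paper we show that, in this situation, randomization changes the exponent of $\epsilon$.

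**Definition 1.1** *Given $L_g,L_H,F>0$, let $\mathcal F_n$ be the class of $C^2$ functions on $\mathbb R^n$ with $L_g$-Lipschitz gradient, $L_H$-Lipschitz Hessian, and $f(0)-\inf f\le F$.*

An algorithm knows $n,L_g,L_H,F,\epsilon$. It chooses each query point as a function of the earlier exact answers and, if it is randomized, of a random seed. Randomized algorithms are assumed measurable. The *cost* is the number of queries up to the first one where $\sigma\le\epsilon$, an output being counted as a last query. Throughout, $\epsilon$ is sufficiently small, and the constants $c,C>0$ and those in $\mathcal O(\cdot)$ depend only on $n,L_g,L_H,F$.

We prove the following results on $\mathcal F_n$.

1. For every $n\ge1$, a randomized method using only function values has expected cost $\mathcal O(\epsilon^{-3+\frac12(4/5)^n})$ (Theorem 2.1).
2. For every $n\ge9$, each deterministic method has worst case cost at least $c\,\epsilon^{-3}$, even if a query returns $f$, $\nabla f$, and $\nabla^2f$ (Theorem 3.1).
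3. For every $n\ge1$, each randomized method using that stronger oracle has worst case expected cost at least $c\,\epsilon^{-3+3(60/61)^{\lfloor(n-1)/126\rfloor}}$ (Theorem 4.1).

Thus, from dimension nine on, function values and random numbers give a better rate than exact Hessians used deterministically.

The closest literature concerns first-order criticality in fixed dimension, starting with [17] and [6]. For functions with Lipschitz gradient, randomization helps on a cube. On $\mathbb R^n$ with $n\ge6$, however, the deterministic and randomized exponents both equal the dimension-free one [21]; see also [20]. For functions with Lipschitz Hessian, tight first-order bounds in logarithmic dimension are given in [18]. These first-order results do not yield the order $\epsilon^{-3}$ for $\sigma$, since $\|\nabla f\|\le\epsilon$ alone can be reached in $\mathcal O(\epsilon^{-3/2})$ steps. For second-order criticality, the advantages of randomization known to us concern the dependence on $n$ [8, 13, 19].

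Several ingredients are borrowed. Our method combines the sampling and descent strategy of Aldous [2] with the counting of slopes behind the Alexandrov–Bakelman–Pucci estimate [7]. It removes directions of large curvature by a Lyapunov–Schmidt reduction; a related splitting appears in [1]. The deterministic lower bound is a resisting oracle argument [16], with superharmonic peaks reminiscent of an example in [4]. The randomized one uses gates as in [3, 8] and a hierarchy of randomly located wells, a device also found in [18].

Sections 2, 3, and 4 establish the three results in the order above. Section 5 lists some open questions.

## 2 Complexity of a trust-region method based on random tilts

A trust-region step of unit length gains only a constant once the problem is suitably scaled. Our goal is to gain a large amount $\Gamma$ per evaluation.

We subtract a random linear function from the objective and follow a descent path. If the Hessian has some large eigenvalues, the corresponding variables can be eliminated, which lowers the dimension. If the path often meets points where no eigenvalue is large, then each such point can serve only a few tilts. The paths for different tilts must then fill a large volume, and uniform sampling finds a low point directly.

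### 2.1 Algorithm and assumptions

Let $\Gamma$ be sufficiently large in terms of $n$. For $0\le m\le n$, set
$$e_m=2(5/4)^m-1,\qquad R_m=\Gamma^{e_m},\qquad M_m=3^{n-m},\qquad \kappa_m=7\cdot3^n+2m.$$
For $m\ge1$ one has
$$R_0=\Gamma,\qquad R_m\ge\Gamma^{1/2}R_{m-1},\qquad \prod_{j<m}R_j=R_m^4\,\Gamma^{-m-4}.\tag{2.1}$$
The symbol $\Lambda$ stands for a factor $C\log^C\Gamma$.

**Definition 2.1** *A function $\phi$ on $B(0,3R_m)\subset\mathbb R^m$ is* admissible *if its Hessian is $M_m$-Lipschitz and bounded by $C\Gamma^C$, and if any value of $\phi$ can be computed within any error $\omega\in(0,1]$ from $\mathcal O(\log^C(\Gamma/\omega))$ values of $f$.*

Central differences with increment $t$, applied to values with error $t^3$, give the gradient and Hessian of an admissible function with error $\mathcal O(t)$.

**Definition 2.2** *The* gain *of a point $x$ is $\phi(0)-\phi(x)$. A* trap *is a pair $(x,q)$ with $\|x\|\le2R_m$, $\|q\|\le5R_m$, and*
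$$\phi(x+s)\ge\phi(x)+q^\top s-\kappa_m\qquad\text{for all }\|s\|\le1.$$

A trap will provide an approximate second-order critical point. The following procedure returns either a trap or a point of large gain. Whenever $m$ is fixed we write
$$R=R_m,\qquad M=M_m,\qquad K_i=50MR_{m-i}\quad(1\le i\le m).$$
Gains are estimated with error at most $2$.

---

**Algorithm 2.1: Descend$(m,\phi)$**

If $m=0$, return the trap $(0,0)$.

1. Draw $S=\lceil R^2/\Gamma^2\rceil$ independent uniform points in $B(0,2R)$. If one has estimated gain at least $R^2/(2\Gamma)$, return it.
2. Draw $p$ uniformly in $B(0,R/\Gamma)$. Define $g_0(x)=\phi(x)+\|x\|^2$ and $g(x)=g_0(x)-p^\top x$. Set $x=0$.
3. Compute $b$ and a symmetric $H$ within distance $1$ of $\nabla g(x)$ and $\nabla^2g(x)$. Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $H$. Let $s$ minimize $b^\top s+\frac12s^\top Hs$ over $\|s\|\le1$, with minimum value $-d$. Apply the first case that holds.
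   - If $d\le4M$, return the trap $(x,p-2x)$.
   - *Fast iteration.* If $d\ge2\Gamma$, replace $x$ by $x+s$.
   - *Reduced iteration.* If $\lambda_i\ge K_i$ for some $i$, call Descend$(m-i,\psi)$, with $\psi$ as in Lemma 2.1 below. Replace $x$ by the lift of the returned point. If the call gave a trap with vector $q$, return the trap $(x,q+p-2x)$.
   - *Slow iteration.* Otherwise, replace $x$ by $x+s$.
4. If $x$ has estimated gain at least $R^2/2$, return it. Otherwise go to Step 3.

---

The model in Step 3 approximates $g(x+s)-g(x)$ within $2M$ on the unit ball. By the optimality conditions of the trust-region subproblem [11, Chapter 7], there is a multiplier $\nu\ge0$ such that
$$(H+\nu I)s=-b,\qquad H+\nu I\succeq0,\qquad \nu\le2d.\tag{2.2}$$
The last inequality holds because $2d=s^\top(H+\nu I)s+\nu\|s\|^2$, and $\|s\|=1$ if $\nu>0$.

### 2.2 Behavior of the iterates

At a reduced iteration, use orthonormal coordinates $(u,y)$ centered at $x$, where $y$ ranges over the span of the first $i$ eigenvectors of $H$. Put $R'=R_{m-i}$. Vectors in the $u$-space are regarded as vectors of $\mathbb R^m$.

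**Lemma 2.1** *If $\phi$ is admissible and $\|x\|\le R$, then*
$$\psi(u)=\min_{\|y\|\le R'}g(u,y),\qquad \|u\|\le3R',$$
*is admissible. For each $u$, a* lift *$(u,y)$ with $\|y\|\le R'-1$ and $g(u,y)\le\psi(u)+1$ can be computed with $\Lambda$ evaluations.*

**Proof.** The region considered lies within distance $4R'$ of $x$. On it,
$$\|\nabla^2g-H\|\le1+4MR'\le K_i/10.$$
Let $A\succeq K_iI$ be the $yy$ block of $H$, and define $T(u,y)=y-A^{-1}\nabla_yg(u,y)$. The $yu$ block of $H$ vanishes, so the Jacobian of $T$ has norm at most $1/10$. From (2.2) and $\nu\le4\Gamma$,
$$\|T(0,0)\|\le1+(4\Gamma+1)/K_i\le2.$$
Hence $\|T\|\le R'/2$ throughout the region. The contraction $T(u,\cdot)$ has a fixed point $y(u)$, which is a $C^1$ and $\frac19$-Lipschitz function of $u$. By convexity in $y$, it attains the minimum defining $\psi$.

Iterating $T$ with gradient errors at most $\omega$ locates $y(u)$ within $2\omega$ in $\mathcal O(\log(R'/\omega))$ steps. As $\|\nabla^2g\|\le C\Gamma^C$, this provides the lift and the values of $\psi$ at the required cost.

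The Hessian of $\psi$ is the Schur complement of the $yy$ block of $\nabla^2g(u,y(u))$. Since $\|(\nabla^2_{yy}g)^{-1}\nabla^2_{yu}g\|\le1/9$, every unit vector $v$ satisfies
$$v^\top\nabla^2\psi(u)v=\min_{\|w\|\le1}\,(v,w)^\top\nabla^2g(u,y(u))\,(v,w).$$
Thus $\nabla^2\psi$ is bounded by $C\Gamma^C$, and its Lipschitz constant is at most $2M\sqrt{1+1/81}\le3M\le M_{m-i}$. □

**Lemma 2.2** *Let $m\ge1$ and let $\phi$ be admissible. In every realization of Algorithm 2.1, each iteration starts from a point with*
$$\|x\|\le R,\qquad 0\le g(0)-g(x)\le R^2.\tag{2.3}$$
*Slow iterations decrease $g$ by at least $1$, and fast ones by at least $\Gamma$. A reduced iteration that returns no trap decreases $g$ by at least $\Gamma$, and by at least half the gain of its recursive call. The algorithm returns a trap or a point of $B(0,2R)$ with gain at least $R^2/(3\Gamma)$. A point returned in Step 4 has gain at least $R^2/3$.*

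**Proof.** We use induction on $m$. Fast and slow iterations decrease $g$ by at least $d-2M\ge d/2$. A recursive call that returns no trap has $m-i\ge1$, so its gain is at least $R_1^2/(3\Gamma)=\Gamma^2/3$. Since $\psi(0)\le g(x)$ and lifting loses at most $1$, the claims on the decrease follow.

At the start of an iteration, $g(x)\le g(0)$ and the gain is at most $R^2/2+2$. Therefore
$$0\le g(0)-g(x)\le R^2/2+2-\|x\|^2+R\|x\|/\Gamma,$$
which gives (2.3) and finite termination. No step is longer than $4R_{m-1}\le R$, so the output lies in $B(0,2R)$. The bounds on its gain follow from the tests in Steps 1 and 4.

It remains to verify the traps. If $g(x+s)\ge g(x)+q^\top s-\kappa$ on the unit ball, then on that ball
$$\phi(x+s)\ge\phi(x)+(q+p-2x)^\top s-\kappa-1.$$
When $d\le4M$, this applies with $q=0$ and $\kappa=6M$. At the lift of a trap of $\psi$, it applies with $\kappa=\kappa_{m-i}+1$, because $g(u,y)\ge\psi(u)$ whenever $\|y\|\le R'$. In both cases $\kappa+1\le\kappa_m$ and
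$$\|q+p-2x\|\le5R_{m-1}+R/\Gamma+4R\le5R.\qquad\square$$

### 2.3 Number of slow iterations

Let $\beta$ be the fraction of the volume of $B(0,2R)$ occupied by points of gain at least $R^2/\Gamma$. The next lemma says that slow iterations are rare unless this fraction is large.

**Lemma 2.3** *Conditionally on reaching Step 2, the expected number of slow iterations is at most $C(1+\beta S)R^2/\Gamma$.*

**Proof.** At most $3R^2/\Gamma+1$ iterations start with $g(0)-g(x)\le3R^2/\Gamma$. Call the other slow iterations *deep*.

By (2.1)–(2.3), a deep iteration starts in the set $\mathcal X$ of points $x\in B(0,R)$ satisfying
$$g_0(x)\le\phi(0)-2R^2/\Gamma,\qquad \|\nabla g_0(x)\|\le R,\qquad |\lambda_i(\nabla^2g_0(x))|\le K_i+1\quad(1\le i\le m).$$
For the second condition, note that $\|\nabla g_0(x)\|\le R/\Gamma+K_1+4\Gamma+1$. The set $\mathcal X$ does not depend on $p$. Choose a maximal subset $x_1,\dots,x_J$ of $\mathcal X$ with mutual distances greater than $1/2$.

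On $B(x_j,1/4)$ we have
$$\phi\le g_0\le g_0(x_j)+R\le\phi(0)-R^2/\Gamma.$$
These balls are disjoint, and so
$$J\le C\beta R^m.\tag{2.4}$$

Suppose that a deep iteration starts at $x\in B(x_j,1/2)$. From $p=\nabla g_0(x)-\nabla g(x)$, condition (2.2), and a Taylor expansion at $x_j$,
$$\big\|p-\nabla g_0(x_j)-\nabla^2g_0(x_j)(x-x_j+s)\big\|\le C\Gamma.$$
Thus $p$ lies in a box that depends only on $j$. Its axes are the eigenvectors of $\nabla^2g_0(x_j)$, and its sides are at most $CK_1,\dots,CK_m$. By (2.1), this has probability at most
$$C(\Gamma/R)^m\prod_iK_i\le CR^{4-m}\Gamma^{-4}.\tag{2.5}$$

Moreover, $g\ge g(x)-2\Gamma-2M$ on $B(x,1)$, which contains $B(x_j,1/2)$. Each iteration decreases $g$ by at least $1$, so at most $C\Gamma$ deep iterations start in $B(x_j,1/2)$. These balls cover $\mathcal X$. Multiplying $C\Gamma$ by (2.4) and (2.5) bounds the expected number of deep iterations by
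$$C\beta R^4/\Gamma^3\le C\beta SR^2/\Gamma.\qquad\square$$

### 2.4 Worst case complexity

Define the *credit* of a call as $R^2$ if it returns a trap, and as the minimum of $R^2$ and its gain otherwise.

**Lemma 2.4** *The expected number of evaluations of $f$ in a call to Algorithm 2.1 is at most $\Lambda\,\mathbb E(\mathrm{credit})/\Gamma$.*

**Proof.** We use induction on $m$; a call with $m=0$ makes no evaluations. Step 2 is reached with probability $\pi\le e^{-\beta S}$.

By Lemma 2.2, there are at most $R^2/\Gamma+1$ fast or reduced iterations. The credits of the recursive calls, including the last one, add up to at most $3R^2$. Apply the induction hypothesis to each call, conditionally on the past. Together with Lemma 2.3, this bounds the expected number of evaluations by
$$\Lambda\big[S+\pi(1+\beta S)R^2/\Gamma\big].$$
Distinguishing whether $\beta S\le\log\Gamma$ or not gives $\pi\beta S\le(\pi+1/\Gamma)\log\Gamma$. The bound is therefore at most $\Lambda(\pi+1/\Gamma)R^2/\Gamma$. On the other hand, Lemma 2.2 gives $\mathbb E(\mathrm{credit})\ge\max\{\pi,1/\Gamma\}R^2/3$. □

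**Theorem 2.1** *Let $n\ge1$ and $a_n=\frac12(4/5)^n$. There is a randomized algorithm, using only function values, that returns a point with $\sigma\le\epsilon$ almost surely for every $f\in\mathcal F_n$. Its number $N_\epsilon$ of evaluations satisfies*
$$\mathbb E(N_\epsilon)=\mathcal O(\epsilon^{-3+a_n}),\qquad \mathbb P\big(N_\epsilon\le\epsilon^{-3+a_n}\big)\ge1-\exp(-\epsilon^{-c}).$$

**Proof.** Set $h=\epsilon/((2\kappa_n+6)L_H)$ and define $\Gamma$ by $R_n=1/h$. The function $\tilde f(x)=f(hx)/(L_Hh^3)$ has a $1$-Lipschitz Hessian of norm $\mathcal O(R_n)$, so all its translates are admissible. Also, $\tilde f(0)-\inf\tilde f=\mathcal O(\epsilon^{-3})$.

Starting from $z=0$, call Descend$(n,\tilde f(z+\cdot))$ and add the returned point to $z$, until a trap is returned. The credits add up to $\mathcal O(\epsilon^{-3})$. By Lemma 2.4, the expected number of evaluations is at most
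$$\bar N=C\epsilon^{-3+1/e_n}\log^C(1/\epsilon).$$

Let $z$ be the final point and $q$ the vector of its trap. Build a model as in Step 3 for the function $s\mapsto\tilde f(z+s)-q^\top s$ at the origin, and minimize it over the unit ball. The trap inequality gives $d\le\kappa_n+2$, so $\nu\le2\kappa_n+4$. By (2.2),
$$\|\nabla\tilde f(z+s)\|\le5R_n+\nu+3\le6R_n,\qquad \lambda_{\min}(\nabla^2\tilde f(z+s))\ge-\nu-2.$$
Undoing the scaling gives $\sigma(h(z+s))\le\epsilon$.

Finally, restart the whole method independently whenever it has used $2\bar N$ evaluations. Each trial succeeds with probability at least $1/2$. Since $1/e_n>a_n$, both claims follow. □

## 3 Complexity of deterministic methods

From now on, a query returns the value, the gradient, and the Hessian. We construct functions $P$ with positive curvature at the query points, and take $f$ to be a rescaling of $-P$. We write $|P|_i=\sup_x\|\nabla^iP(x)\|$.

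### 3.1 A smooth maximum and a rescaling

Given $\tau>0$ and $C^3$ functions $E_1,\dots,E_k$, define $S=S_\tau(E_1,\dots,E_k)$ pointwise by
$$\sum_iu_i^5=1,\qquad u_i=\big(1+(E_i-S)/\tau\big)_+.$$
The solution is unique and, by the implicit function theorem, of class $C^3$. Call $E_i$ *active* where $u_i>0$, and give it the weight $\omega_i=u_i^4/\sum_ju_j^4$.

Directly from the definition, $\max E_i\le S\le\max E_i+\tau$, and active entries exceed $\max E_i-\tau$. Inactive entries can be deleted, and $S_\tau(E_1)=E_1$.

**Lemma 3.1** *For every direction $v$,*
$$\partial_v^2S\ge\sum_i\omega_i\,\partial_v^2E_i+\frac1\tau\sum_{i<j}\omega_i\omega_j(\partial_vE_i-\partial_vE_j)^2.\tag{3.1}$$
*If at most three entries are active at a point, and their derivatives of order $l$ there have norm at most $b_l$, then*
$$\|\nabla S\|\le b_1,\qquad \|\nabla^2S\|\le b_2+\frac{Cb_1^2}{\tau},\qquad \|\nabla^3S\|\le b_3+\frac{Cb_1b_2}{\tau}+\frac{Cb_1^3}{\tau^2}.\tag{3.2}$$

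**Proof.** Put $w_i=(E_i-S)/\tau$ and differentiate the defining equation along $v$:
$$\sum u_i^4w_i'=0,\qquad \sum\big(u_i^4w_i''+4u_i^3w_i'^2\big)=0,\qquad \sum\big(u_i^4w_i'''+12u_i^3w_i'w_i''+12u_i^2w_i'^3\big)=0.$$
We have $0\le u_i\le1$ and $\sum u_i^4\ge1$. Solving successively for $S'$, $S''$, and $S'''$ gives (3.2). The first two identities also give $S'=\sum\omega_iE_i'$ and
$$S''\ge\sum\omega_iE_i''+\tau^{-1}\sum\omega_i(E_i'-S')^2,$$
which is (3.1). □

**Lemma 3.2** *Fix $C_0,\mu>0$. There is $c>0$ with the following property for small $\epsilon$. Suppose that $P:\mathbb R^d\to[0,5D]$, with $d\le n$ and $D\le c\epsilon^{-3}$, satisfies $|P|_2\le C_0D^{1/3}$ and $|P|_3\le C_0$. Then*
$$f(x)=-\frac{L_Hh^3}{C_0}P\Big(\frac{x_1}h,\dots,\frac{x_d}h\Big),\qquad h=\frac{2C_0\epsilon}{\mu L_H},$$
*belongs to $\mathcal F_n$, and $\sigma\ge2\epsilon$ at the points corresponding to $\lambda_{\max}(\nabla^2P)\ge\mu$.*

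**Proof.** We have $|f|_3\le L_H$, and the nonzero block of $\nabla^2f$ is $-(2\epsilon/\mu)\nabla^2P$. The oscillation of $f$ is $\mathcal O(\epsilon^3D)$, and $|f|_2=\mathcal O(\epsilon D^{1/3})$. For small $c$ these are at most $F$ and $L_g$. □

### 3.2 A resisting oracle in dimension nine

On $\mathbb R^9$, let $k(x)=(1+\|x\|^2)^{-13/4}$. Differentiation gives
$$-\operatorname{tr}\nabla^2k\ge k^{17/13},\qquad \|\nabla^ik\|\le Ck\quad(i\le3).$$
For a list $X$ of $T$ points, define $V_{X,\ell}(x)=\sum_{z\in X}k((x-z)/\ell)$. By the power mean inequality,
$$-\operatorname{tr}\nabla^2V_{X,\ell}\ge\ell^{-2}\,T^{-4/13}\,V_{X,\ell}^{17/13},\qquad \|\nabla^iV_{X,\ell}\|\le C\ell^{-i}V_{X,\ell}.\tag{3.3}$$

Fix $\delta=1/200$ and a large absolute constant $D_0$. Set
$$\tau_j=D_j^{1-\delta},\qquad \ell_j=D_j^{1/3+\delta},\qquad \eta_j=\frac{\tau_j}{8D_j},\qquad D_{j+1}=2D_j+5\tau_j.$$
Then $D_{j+1}\le3D_j$. Since $\sum_jD_j^{-\delta}<\infty$, we also have $2^jD_0\le D_j\le C2^j$.

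The next lemma is proved by doubling the number of queries. To make the induction work, it keeps the Laplacian positive on a neighborhood of the queries that widens with $j$.

**Lemma 3.3** *For every $j\ge0$ and every deterministic algorithm on $\mathbb R^9$, there is a $C^3$ function $P$ such that*
$$0\le P\le D_j,\qquad |P|_2\le CD_j^{1/3},\qquad |P|_3\le C,$$
*and, if $X$ lists the first $2^j$ queries of the algorithm on $P$,*
$$\operatorname{tr}\nabla^2P(x)\ge1\quad\text{whenever}\quad V_{X,\ell_j}(x)\ge\eta_j.\tag{3.4}$$

**Proof.** Since $2^j\le D_j$,
$$D_j\,\ell_j^{-2}\,(2^{j+1})^{-4/13}\,(2^{-8}\eta_j)^{17/13}\ge cD_j^{1/39-43\delta/13}\ge1\tag{3.5}$$
when $D_0$ is large. For $j=0$, the list $X$ is known in advance, and we take $P=D_0(1-V_{X,\ell_0})$. It satisfies (3.4) by (3.3) and (3.5).

*Construction.* Assume the result for $j$. Drop this index and write $V_X=V_{X,\ell}$. Let $P$ and $X$ be given by the induction hypothesis. For a $C^3$ function $Q$ with $0\le Q\le D$, put
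$$E_1=P,\qquad E_2=D+2\tau+Q-8DV_X.$$
Because $V_X\ge1$ on $X$, we have $E_2<-\tau$ near $X$. There $S_\tau(E_1,E_2)=P$, so the first $2^j$ queries on $S_\tau(E_1,E_2)$ are $X$, whatever $Q$ is.

Each later answer is determined by the answer of $Q$ at the same point. The later queries thus define a deterministic algorithm acting on $Q$. Apply the induction hypothesis to it, obtaining $Q$ and a list $Y$, and set
$$E_3=2D+4\tau-8D(V_X+V_Y),\qquad P^+=S_\tau(E_1,E_2,E_3).$$
Near $X$ and $Y$ we have $E_3<-\tau$. Hence the first $2^{j+1}$ queries on $P^+$ are $X$ followed by $Y$. Also, $0\le P^+\le D_{j+1}$.

*Curvature.* Where $E_1$ is active, $E_2<E_1+\tau$, which forces $V_X>\eta$. Hence $\operatorname{tr}\nabla^2E_1\ge1$ there.

Where $E_2$ is active, $E_3<E_2+\tau$, which forces $V_Y>\eta$. Hence $\operatorname{tr}\nabla^2E_2\ge\operatorname{tr}\nabla^2Q\ge1$ there.

Suppose now that $V_{X\cup Y,\ell_{j+1}}(x)\ge\eta_{j+1}$, where $X\cup Y$ is the concatenated list. From $\ell_{j+1}\le2\ell$ and $\eta_{j+1}\ge\eta/2$ we get $V_X(x)+V_Y(x)\ge2^{-8}\eta$. Then (3.3) and (3.5) give $\operatorname{tr}\nabla^2E_3(x)\ge1$. So every entry active at $x$ has Laplacian at least $1$, and (3.1) proves (3.4) for $P^+$.

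*Smoothness.* An active entry exceeds $-\tau$. Thus $V_X\le1$ where $E_2$ is active, and $V_X+V_Y\le1$ where $E_3$ is active. Let $A_i(j)$ bound $|\cdot|_i$ for all functions constructed at level $j$. By (3.3), we may use (3.2) with $b_i=A_i(j)+CD_j/\ell_j^i$. Summing geometric series gives, in turn,
$$A_1(j)\le C\frac{D_j}{\ell_j},\qquad A_2(j)\le C\frac{D_j^2}{\ell_j^2\tau_j}=CD_j^{1/3-\delta},$$
$$A_3(j+1)\le A_3(j)+C\frac{D_j^3}{\ell_j^3\tau_j^2}=A_3(j)+CD_j^{-\delta}.$$
The last increments are summable, so the constants do not depend on $j$. □

### 3.3 Worst case complexity

**Theorem 3.1** *Let $n\ge9$. For every deterministic algorithm using values, gradients, and Hessians, there is $f\in\mathcal F_n$ such that $\sigma>\epsilon$ at each of its first $c\,\epsilon^{-3}$ queries.*

**Proof.** Take the largest $j$ for which $D_j$ is allowed in Lemma 3.2 with $\mu=1/9$. Then $2^j\ge c\epsilon^{-3}$. The rescaling in that lemma turns the given algorithm into one acting on $P$, to which we apply Lemma 3.3. At each query, $V_{X,\ell_j}\ge1\ge\eta_j$, and so $\lambda_{\max}(\nabla^2P)\ge1/9$. □

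Together with the upper bound of [15], this shows that the deterministic complexity is $\Theta(\epsilon^{-3})$ for each $n\ge9$.

## 4 A lower bound for randomized methods

We now show that the improvement in the exponent must decay exponentially with $n$. The construction is recursive. Each level adds $126$ variables and raises the range of the function to the power $61/60$, while preserving the number of queries per unit of range up to a constant.

### 4.1 Stages and their composition

**Definition 4.1** *A* stage *of size $D$, with constants $\mu\in(0,1]$ and $C_0$, is a $C^3$ function $P:\mathbb R^d\to[0,5D]$ such that*
$$\nabla^2P\succeq-C_0D^{1/10}I,\qquad |P|_2\le C_0D^{1/4},\qquad |P|_3\le C_0,$$
*and $\lambda_{\max}(\nabla^2P)\ge\mu$ wherever $P\le2D$. A random stage* withstands $T$ queries *if, for every measurable deterministic algorithm, the first $T$ queries all satisfy $P<D$ with probability at least $1/2$.*

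There is a stage on $\mathbb R$, of any size $D\ge1$, that withstands one query. Choose a smooth $1$-periodic function $\chi$ that equals $16u^2$ for $|u|\le3/8$ and has values in $(2,5]$ on the rest of the period. Then take $P(y)=D\chi(y/\sqrt D-\theta)$, with $\theta$ uniform in $[0,1]$.

**Lemma 4.1** *Suppose that a random stage of size $D$ on $\mathbb R^d$ withstands $T\le D$ queries, and that $D$ is large in terms of $\mu$ and $C_0$. Let $m=\lceil D^{1/60}\rceil$. Then a random stage of size $D^+=20000\,mD$ on $\mathbb R^{d+126}$ withstands $T^+=\lceil m/4\rceil T$ queries. Its constants depend only on $\mu$ and $C_0$.*

**Proof.** Within this proof, constants may depend on $\mu$ and $C_0$.

*Construction.* Set
$$R=\sqrt D,\qquad \rho=R/m^3,\qquad A=20000D,\qquad \tau=D/m^9,$$
so that $R$ is of order $m^{30}$. The variables are $y\in\mathbb R^d$ and two blocks $z^0,z^1\in\mathbb R^{63}$. Write $z^t$ for the block with the parity of $t$. All functions will be $R$-periodic in each coordinate of these blocks.

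Let $P_0,\dots,P_{3m}$ be independent copies of the given stage. Independently, let $\theta_1,\dots,\theta_{3m+1}$ be independent uniform points of the torus $\mathbb R^{63}/R\mathbb Z^{63}$. Denote by $r_t$ the distance from $z^t$ to $\theta_t$ on the torus.

Extend $(u-R/2)^2$ periodically from $[0,R]$, and mollify it with a kernel supported in $[-\rho/8,\rho/8]$. Call the result $\zeta$, and put $Z(z)=\sum_{l=1}^{63}\zeta(z_l)$. Then $\zeta''=2$ at distance more than $\rho/8$ from $R\mathbb Z$, and
$$0\le Z\le16D,\qquad |Z|_i\le CR\rho^{1-i}\quad(1\le i\le3).$$
With $w(u)=(1+u^2)^{1/4}$, define
$$U_t=P_t(y)+\big(P_t(y)/D-1\big)_+^4\,Z(z^{t+1}-\theta_{t+1}),$$
$$W_0=0,\qquad W_t=A\big(w(r_t/\rho)-1\big)\quad(t\ge1),$$
$$E_t=At+U_t-W_t,\qquad P^+=S_\tau(E_0,\dots,E_{3m}).$$
Thus $\theta_{t+1}$ becomes visible through $U_t$ only once $P_t$ exceeds $D$. We have $0\le U_t\le A/4$, and hence $0\le P^+\le5D^+$.

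If $t\ge1$ and $r_t\ge16R/m$, then $w(r_t/\rho)\ge4m$, so $E_t<-\tau$ and $E_t$ is inactive. In particular, $E_t$ is $C^3$ wherever it matters. Call the $\theta_t$ *separated* if their mutual distances exceed $64R/m$. This fails with probability $\mathcal O(m^{-61})$, and in that case we replace $P^+$ by a fixed separated realization. Under separation, the entries active at a point are among $E_0$ and one entry for each parity of $t\ge1$.

*Smoothness.* The bounds on the range and on the lowest Hessian eigenvalue of $P_t$ imply $|P_t|_1^2\le10C_0D^{11/10}\le CR^2m^6$. The chain rule then shows that active entries satisfy
$$\|\nabla E_t\|\le CRm^3,\qquad -KI\preceq\nabla^2E_t\preceq Cm^{15}I,\qquad \|\nabla^3E_t\|\le C,$$
where $K=Cm^6$. For the lower Hessian bound, note that $U_t$ is a convex increasing function of $P_t$ with bounded slope. Lemma 3.1 gives
$$\nabla^2P^+\succeq-KI,\qquad |P^+|_2\le Cm^{15},\qquad |P^+|_3\le C+Cm^{27}/R\le C.$$
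These are the derivative bounds required of a stage of size $D^+$.

*Curvature.* For $u\ge2$ one has $w'(u)\ge cu^{-1/2}$ and $-w''(u)\ge cu^{-3/2}$. If $E_t$ is active and $W_t\ge A/2$, then $2\le r_t/\rho\le16m^2$. Along the radial unit vector $v$ in the block $z^t$, it follows that
$$|\partial_vE_t|\ge cRm^2,\qquad \partial_v^2E_t\ge cm^3.\tag{4.1}$$
Consider a point where $P^+\le2D^+$, and let $\bar\omega=\mu/(4K)$.

Suppose first that no weight exceeds $1-\bar\omega$. Then two active indices $s<t$ satisfy $\omega_s\omega_t\ge\bar\omega/6$. From $|E_t-E_s|<\tau$ we get $W_t\ge A/2$, so (4.1) applies. The entry $E_s$ depends on $z^t$ at most through $Z$, whence $|\partial_vE_s|\le CR$. By (3.1),
$$\partial_v^2P^+\ge-K+c\,\bar\omega R^2m^4/\tau\ge-Cm^6+cm^7\ge1.$$

Suppose instead that $\omega_t>1-\bar\omega$ for some $t$. We claim that $\lambda_{\max}(\nabla^2E_t)\ge\mu$. If $W_t\ge A/2$, this follows from (4.1). Otherwise $E_t\le2D^+$ forces $t\le2m$, and there are two cases.

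- If $P_t(y)\le2D$, the direction supplied by the stage $P_t$ works, because $U_t$ is a convex function of $P_t$ with slope at least $1$.
- If $P_t(y)>2D$, the factor multiplying $Z$ is at least $1$. Were all coordinates of $z^{t+1}-\theta_{t+1}$ within $\rho/8$ of $R\mathbb Z$, we would have $r_{t+1}\le\rho$. Then $W_{t+1}\le A/5$ and $E_{t+1}\ge E_t+A/2$, contradicting the activity of $E_t$. So $E_t$ has second derivative at least $2$ along some coordinate of $z^{t+1}$.

This proves the claim, and (3.1) yields $\lambda_{\max}(\nabla^2P^+)\ge(1-\bar\omega)\mu-\bar\omega K\ge\mu/2$. Thus $P^+$ is a stage.

*Number of queries.* We simulate the algorithm using a counter $t$, initially $0$. Given a query with first block $y$, increase $t$ until $P_t(y)<D$, stopping the simulation if $t$ reaches $m-1$. Then answer the query using $S_\tau(E_0,\dots,E_t)$. This answer is determined by $P_0,\dots,P_{t-1}$, by $\theta_1,\dots,\theta_t$, and by the answer of $P_t$ at $y$.

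Condition on all the $\theta_s$ and on $P_0,\dots,P_{t-1}$. The queries examined while the counter equals $t$ then form a deterministic algorithm acting on $P_t$. With conditional probability at least $1/2$, at least $T$ of them are answered in this phase. Call such a phase *long*, and count as long any phase that is never reached. By the Azuma–Hoeffding inequality, at least $m/4$ of the phases $0,\dots,m-2$ are long, except with probability $e^{-cm}$. In that event, the first $T^+$ queries are answered with $t\le m-2$.

The simulation makes no use of $\theta_s$ while $t<s$. Hence the probability that a given query is answered with $t<s$ and has $r_s\le32R/m$ is $\mathcal O(m^{-63})$. There are at most $3mT^+=\mathcal O(m^{62})$ pairs of a query and an index $s$.

For large $m$, with probability at least $1/2$, none of these events occurs, the $\theta_s$ are separated, and enough phases are long. The omitted entries are then inactive near each of the first $T^+$ queries, so the simulation agrees with the true run. At those queries,
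$$P^+\le A(m-2)+A/4+\tau<D^+.\qquad\square$$

### 4.2 Worst case complexity

**Theorem 4.1** *Let $n\ge1$ and $b_n=3(60/61)^{\lfloor(n-1)/126\rfloor}$. For every randomized algorithm using values, gradients, and Hessians, there is $f\in\mathcal F_n$ on which the cost exceeds $c\,\epsilon^{-3+b_n}$ with probability at least $1/2$.*

**Proof.** Let $l=\lfloor(n-1)/126\rfloor$. Start from the one-dimensional stage of size $D=c_1\epsilon^{-b_n}$ and apply Lemma 4.1 a total of $l$ times. The resulting stage has at most $n$ variables, and its constants depend only on $n$. Its size $D^*$ is of order $D^{(61/60)^l}$, hence of order $\epsilon^{-3}$, and it meets the requirement of Lemma 3.2 if $c_1$ is small.

Each application preserves the ratio of withstood queries to size, up to a constant. The final stage therefore withstands at least $cD^*/D\ge c\epsilon^{-3+b_n}$ queries. This holds for each value of the algorithm's seed. Averaging over the seed gives a realization of the stage on which, with probability at least $1/2$, all these queries have $\lambda_{\max}(\nabla^2P)\ge\mu$. Lemma 3.2 concludes the proof. □

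**Corollary 4.1** *Let $\alpha_n^{\rm det}$ and $\alpha_n^{\rm rand}$ be the infima of the exponents $\alpha$ for which a cost $\mathcal O(\epsilon^{-\alpha})$ is achievable on $\mathcal F_n$, deterministically and in expectation respectively. With or without access to gradients and Hessians,*
$$\alpha_n^{\rm det}=3\quad(n\ge9),\qquad \tfrac12\big(\tfrac45\big)^n\le3-\alpha_n^{\rm rand}\le3\big(\tfrac{60}{61}\big)^{\lfloor(n-1)/126\rfloor}\quad(n\ge1).$$

## 5 Remarks on open questions

Corollary 4.1 determines the form $3-e^{-\Theta(n)}$ of the randomized exponent. The two bases are far apart, however, and we do not know the exact exponent. We also do not know the smallest dimension in which the deterministic exponent equals three. The number nine arises because the kernel of Section 3 must be superharmonic and must decay faster than $\|x\|^{-6}$.

The advantage established in Theorem 2.1 is asymptotic. Its constants grow quickly with $n$, and we make no claim that Algorithm 2.1 is efficient in practice. The algorithm also departs from the framework of [14], since it samples outside the trust region and its inner iterates need not decrease $f$. It would be interesting to know whether a monotone method with purely local sampling can beat $\epsilon^{-3}$, and how much noise in the function values the improvement can tolerate.

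## References

[1] D. Adil, B. Bullins, A. Sidford, and C. Zhang. Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786, 2025.

[2] D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.*, 11:403–413, 1983.

[3] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari, and K. Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. In *Conference on Learning Theory*, pages 242–299, 2020.

[4] S. N. Armstrong, L. Silvestre, and C. K. Smart. Partial regularity of solutions of fully nonlinear, uniformly elliptic equations. *Comm. Pure Appl. Math.*, 65:1169–1184, 2012.

[5] A. S. Bandeira, K. Scheinberg, and L. N. Vicente. Convergence of trust-region methods based on probabilistic models. *SIAM J. Optim.*, 24:1238–1264, 2014.

[6] S. Bubeck and D. Mikulincer. How to trap a gradient flow. arXiv:2001.02968, 2020.

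[7] L. A. Caffarelli and X. Cabré. *Fully Nonlinear Elliptic Equations*. AMS, Providence, 1995.

[8] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points, I and II. arXiv:1710.11606 and arXiv:1711.00841, 2017.

[9] C. Cartis, N. I. M. Gould, and Ph. L. Toint. Complexity bounds for second-order optimality in unconstrained optimization. *J. Complexity*, 28:93–108, 2012.

[10] C. Cartis and L. Roberts. Randomized subspace derivative-free optimization with quadratic models and second-order convergence. arXiv:2412.14431, 2024.

[11] A. R. Conn, N. I. M. Gould, and Ph. L. Toint. *Trust-Region Methods*. SIAM, Philadelphia, 2000.

[12] A. R. Conn, K. Scheinberg, and L. N. Vicente. *Introduction to Derivative-Free Optimization*. SIAM, Philadelphia, 2009.

[13] R.-A. Dragomir, X. Jiang, B. Sun, and N. Boumal. A practical randomized trust-region method to escape saddle points in high dimension. arXiv:2603.15494, 2026.

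[14] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang. Complexity and global rates of trust-region methods based on probabilistic models. *IMA J. Numer. Anal.*, 38:1579–1597, 2018.

[15] D. Júdice. *Trust-Region Methods without using Derivatives: Worst Case Complexity and the Non-smooth Case*. PhD thesis, Univ. Coimbra, 2015.

[16] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] S. A. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 3:60–80, 1993.

[18] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Gradient–Hessian query tradeoffs: Matching lower bounds in logarithmic dimension. arXiv:2610.22208, 2026.

[19] H. Zhang, H. Xiong, and B. Gu. Zeroth-order negative curvature finding: Escaping saddle points without gradients. arXiv:2210.01496, 2022.

[20] Gradient descent is optimal for nonconvex optimization when $d\ge7$. Preprint, arXiv:2612.39689.

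[21] Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. Preprint, arXiv:2612.42959.
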